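# Deep Learning meets Langevin Dynamics: Can Weight-Decayed DNNs Be Trained to Be Locally Adaptive?

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Wang showed that the global minimizer of a deep parallel neural network with weight decay is locally adaptive: it estimates functions of heterogeneous smoothness at nearly the minimax rate, which no kernel method can do. Their analysis does not say whether training finds such a network. We prove that noisy gradient descent does. All weights of an overparameterized parallel network start as independent Gaussians of equal variance, and are trained with one step size, one noise level and one weight decay factor. After polynomially many steps, the last iterate attains the minimax rate on Besov and bounded variation classes up to a factor $\log^{5/2}n$. The network has depth $O(\log n)$, and this order is necessary at the same overparameterization. At depth $o(\log n)$, the same algorithm is no better than kernel ridge regression on any sufficiently long polynomial time horizon. The proof does not require the dynamics to mix. It gives an oracle inequality for every suitably regular, locally stationary distribution of the weights.

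## 1 Introduction

Why should a *trained* neural network (NN) beat a kernel method? Nonparametric regression gives a precise form to this question. We observe $y_i=f_0(x_i)+\text{noise}$ for $i=1,\dots,n$, and know only that $f_0$ lies in a large smoothness class.

**Local adaptivity.** Functions in Besov classes with $p<2$, or in bounded variation (BV) classes, can be rough in one region and smooth in another. On these classes every linear estimator loses a power of $n$ (Donoho & Johnstone, 1998). Networks that minimize a constrained or penalized empirical risk avoid this loss (Suzuki, 2019; Parhi & Nowak, 2021).

**Parallel networks and weight decay.** Zhang & Wang (2023) found a mechanism that needs only ordinary weight decay. On a sum of $L$-layer subnetworks, the squared weight norm acts as an $\ell_{2/L}$ penalty on the subnetworks. The global minimizer therefore approaches the minimax rate as $L$ grows.

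**Training.** The same mechanism makes optimization difficult. The $\ell_{2/L}$ penalty is concave with infinite slope at zero, so a subnetwork that has been switched off receives no gradient that would switch it on. Zhang and Wang explicitly leave computation aside. For noisy gradient descent, Suzuki & Akiyama (2021) prove a separation from linear estimators, but their time bound can be exponential in $n$. We ask: *does gradient training with weight decay become locally adaptive in polynomial time, and how much depth does it need?*

| | Estimator | Time | Function space | Rate |
|---|---|---|---|---|
| Suzuki (2019) | Sparse risk minimizer | Not analyzed | Besov | Minimax up to logs |
| Zhang & Wang (2023) | Global minimizer, weight decay | Not analyzed | Besov, BV | Minimax up to $n^{o(1)}$ |
| Suzuki & Akiyama (2021) | Noisy gradient descent | Exponential bound | Teacher networks | Faster than linear |
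| Zhou et al. (2026) | Gradient descent | Polynomial | Kernel classes | Kernel rates |
| **This paper** | Noisy gradient descent, weight decay | Polynomial | Besov, BV | Minimax up to logs |

**Summary of results.**

1. Noisy gradient descent with weight decay is nearly minimax on Besov and BV classes after polynomially many steps (Theorem 1, Corollary 2). Only the weight decay factor depends on the class, and validation can select it.
2. This follows from an oracle inequality that holds for every design and every bounded target (Theorem 3).
3. At depth $o(\log n)$, the same procedure is no better than a kernel method (Theorem 4).

Two parts of the proof may be useful elsewhere.

- A transport argument shows that the residual cannot stay correlated with any subnetwork, although the gradient that would create this subnetwork is negligible (Proposition 7).
- A rescaling identity bounds the number of active subnetworks without comparing the objective with its minimum (Proposition 8).

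Further related work is discussed in Appendix A.

## 2 Preliminary

### 2.1 Notation and Problem Setup

The design $x_1,\dots,x_n\in[0,1]^d$ is fixed. We identify a function with its vector of values on the design, and $\|\cdot\|$ is the unnormalized Euclidean norm. The data are $y=f_0+\xi$, where $|f_0(x_i)|\le1$ and $\xi\sim\mathcal N(0,\sigma^2I)$. We measure error by

$$\mathrm{MSE}(\hat f)=\mathbb E\min\{1,\ n^{-1}\|\hat f-f_0\|^2\},$$

with expectation over the data and the algorithm. After clipping $\hat f$ to $[-1,1]$, its usual mean square error is at most $4\,\mathrm{MSE}(\hat f)$.

The design is *$\Lambda$-regular* if every cube of side $r\ge n^{-1/d}$ contains at most $\Lambda nr^d$ design points. A regular grid has $\Lambda=O(1)$. An independent sample from a bounded density has $\Lambda=O(\log n)$ with high probability.

We write $a\lesssim b$ for $a\le Cb$, where $C$ does not depend on $n$, $\Lambda$, the design, the target within its class, or the weight decay factor. All statements are for sufficiently large $n$.

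### 2.2 Besov Spaces and Bounded Variation Spaces

We use the Littlewood–Paley description of Besov spaces (Triebel, 1983). A function in the unit ball of $B^\alpha_{p,q}$, $1\le p,q\le\infty$, is the restriction to $[0,1]^d$ of a sum $\sum_{j\ge0}g_j$ with

$$\operatorname{supp}\widehat{g_j}\subset\{\zeta:\|\zeta\|\le2^{j+1}\},\qquad \|g_j\|_{L^p(\mathbb R^d)}\lesssim2^{-j\alpha}.\tag{1}$$

For $\alpha>d/p$ the series converges uniformly. The minimax rate on a regular grid is $n^{-2\alpha/(2\alpha+d)}$.

For $d=1$, the class $BV(m)$ consists of functions whose $m$th derivative has bounded variation. It embeds in $B^{m+1}_{1,\infty}$ and has minimax rate $n^{-(2m+2)/(2m+3)}$.

## 3 Main Results: Training Parallel DNNs

Fix integers $k\ge1$ and $w\ge2d+1$, and put $\tilde x=(x,1)$. Each subnetwork begins with a two-layer *head*

$$\phi_u(x)=\Big(\sum_{r=1}^w b_r\,(W_r\cdot\tilde x)_+^k\Big)_+^k,\qquad u=(W,b)\in\mathbb R^D,\quad D=w(d+2).$$

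The head is positively homogeneous of degree $\Delta=k^2+k$ in $u$. It is followed by $L$ ReLU layers of width one, with weights capped at 2, and by an output weight. The parallel network is

$$f_\theta=\sum_{j=1}^Mf_j,\qquad f_j=a_j\prod_{\ell=1}^L\min\{(c_{j\ell})_+,2\}\;\phi_{u_j}.$$

For $k=1$ all activations are ReLU. We train every weight on

$$J(\theta)=\tfrac1n\|y-f_\theta\|^2+\lambda\|\theta\|^2$$

by noisy gradient descent:

$$\theta^{(i+1)}=\theta^{(i)}-\eta\nabla J(\theta^{(i)})+\sqrt{2\eta/\beta}\,Z_i,\qquad \theta^{(0)}\sim\mathcal N(0,s^2I),\quad s^2=\frac1{2\beta\lambda}.\tag{2}$$

The $Z_i$ are independent standard Gaussian vectors. The estimator is the last iterate, $\hat f=f_{\theta^{(N)}}$.

At initialization, $f_\theta\in\mathbb R^n$ has covariance

$$K_\lambda=\kappa^2\,\mathbb E_{u\sim\mathcal N(0,I)}[\phi_u\phi_u^\top],\qquad \kappa^2=Ms^{2\Delta+2}\big(\mathbb E_{Z\sim\mathcal N(0,1)}\min\{(sZ)_+,2\}^2\big)^L.$$

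The map $\lambda\mapsto\kappa$ is a decreasing bijection of $(0,\infty)$. Fix any $B\ge2k+1$, and call $\lambda$ *admissible* if $n^{-B}\le\kappa^2\le n^B$. Throughout,

$$M=\lceil n^{C_1}\rceil,\qquad \beta=\frac n{2C_2\log n},\qquad \eta=\frac{n^{-C_4}}{2\lambda},\qquad N=\lceil n^{C_3+C_4}\rceil.\tag{3}$$

Here $C_1,\dots,C_4$ are any constants, each sufficiently large given $d,k,w,\sigma,B$ and the ones before it. Finally, let

$$L_n=\lceil3(k^2+3)\log n\rceil.$$

**Theorem 1.** *Let $L=L_n$ and let the design be $\Lambda$-regular. For all $1\le p,q\le\infty$ and $d/p<\alpha\le k+(d+1)/2$, there is an admissible $\lambda$ such that, uniformly over the unit ball of $B^\alpha_{p,q}$,*

$$\mathrm{MSE}(\hat f)\lesssim\Lambda\,(\log n)^{5/2}\,n^{-\frac{2\alpha}{2\alpha+d}}.$$

*This $\lambda$ belongs to a fixed list of $O(\log n)$ values. If $\sigma$ is known, validation over the list gives the same bound without knowledge of $\alpha,p,q$.*

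The proof is outlined in Section 4 and completed in Appendix E.

**The role of weight decay.** The constants $C_1$ and $C_3$ can be arbitrarily large, so neither a small model nor early stopping is responsible for the rate. The algorithm is given no basis, grid or list of spatial scales.

**Smoothness.** The ReLU network covers $\alpha\le(d+3)/2$. Any higher smoothness is covered by a larger $k$, and that one network then adapts to all smaller $\alpha$.

**Bounded variation classes.** The result includes functions with jumps.

**Corollary 2.** *In the setting of Theorem 1, let $d=1$ and $0\le m\le k$. On the unit ball of $BV(m)$, for a $\lambda$ in the same list,*

$$\mathrm{MSE}(\hat f)\lesssim\Lambda(\log n)^{5/2}n^{-\frac{2m+2}{2m+3}}.$$

**What training computes.** Define

$$d_\lambda=\operatorname{tr}\big(K_\lambda(K_\lambda+I)^{-1}\big),\qquad \|g\|_\lambda^2=g^\top(K_\lambda+I)^{-1}g,\qquad \omega(u)=\|\phi_u\|_\lambda+n^{-k^2-1}.$$

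**Theorem 3.** *Let $L=L_n$. For every design, every admissible $\lambda$, and every finite signed measure $\nu$ on $\{\|u\|\le1\}$, the function $f_\nu=\int\phi_u\,d\nu(u)$ satisfies*

$$n\,\mathrm{MSE}(\hat f)\lesssim\|f_0-f_\nu\|^2+(1+d_\lambda)\log n+(\log n)^{3/2}\int\omega(u)\,d|\nu|(u).$$

Thus the trained network competes with a weighted lasso over all heads. A head is charged for the part of it that the initial kernel cannot explain. A narrow spike is cheap even though it needs a large gain, and a wide bump is cheap because the kernel explains most of it.

**The effect of depth.**

**Theorem 4.** *Let $1\le L=o(\log n)$. For every design, target and admissible $\lambda$, the kernel ridge estimator $\hat f_{\rm ker}=K_\lambda(K_\lambda+C_2\log n\cdot I)^{-1}y$ satisfies*

$$\mathrm{MSE}(\hat f)+n^{-1}\gtrsim\min\{1,\ n^{-1}\mathbb E\|\hat f_{\rm ker}-f_0\|^2\}.$$

*In particular, take a regular grid, $p<2$ and $\alpha>d/p$. For every admissible $\lambda$, the worst-case MSE on the unit ball of $B^\alpha_{p,q}$ is at least of order*

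$$n^{-\frac{2\alpha'}{2\alpha'+d}},\qquad \alpha'=\alpha-\frac dp+\frac d2<\alpha.$$

Informally, a subnetwork must amplify its output by a power $M^c$ to matter on its own. This costs about $LM^{2c/L}$ in squared weight norm, in units of the initial variance. Noise can pay this cost in polynomial time only if it is $O(\log n)$.

## 4 Proof Overview

From now on we measure all weights in units of $s$. Put $T=C_2\log n$, $v_j=(u_j,c_j)$ and $\theta_j=(v_j,a_j)$. Then $f_j=a_jF_j$, where

$$F_j=G(c_j)\phi_{u_j},\qquad G(c)=s^{\Delta+1}\prod_\ell\min\{(sc_\ell)_+,2\}.$$

Iteration (2) becomes the Euler scheme, with step $n^{-C_4}$, for

$$d\theta_t=-\nabla U(\theta_t)\,dt+\sqrt2\,dB_t,\qquad U=\mathcal E+\tfrac12\|\theta\|^2,\quad \mathcal E=\frac{\|y-f_\theta\|^2}{2T}.\tag{4}$$

It starts from the standard Gaussian law $\gamma$. The invariant law of (4) is $\pi\propto e^{-U}$.

In this section we condition on a value of $y$ with $\|y\|^2\le(2+8\sigma^2)n$. The remaining values have probability at most $e^{-n/2}$.

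### 4.1 The Last Iterate Is Locally Stationary

Write $I(\mu\|\pi)=\mathbb E_\mu\|\nabla\log(d\mu/d\pi)\|^2$.

**Proposition 5.** *Let $1\le L\le L_n$. The law of $\theta^{(N)}$ is within total variation $2/n$ of a law $\mu$ that is invariant under permutations of the subnetworks and satisfies*

$$\frac{d\mu}{d\gamma}\le2\exp(M^{1/5}-\mathcal E),\qquad I(\mu\|\pi)\le\delta^2:=Mn^{-C_3}.\tag{5}$$

The law $\mu$ may be far from $\pi$. Our upper bounds use only its symmetry and (5).

Call subnetwork $j$ *active* if $\|v_j\|^2>R$, where $R$ is a threshold of order $\log n$. Let $M_a$ be the number of active subnetworks, and put

$$F=[F_1,\dots,F_M],\qquad K=FF^\top,\qquad K^\flat=\sum_{j\text{ inactive}}F_jF_j^\top.$$

**Lemma 6.** *Suppose $8\log M\le R\lesssim\log n$ and $R^\Delta(4R/L)^L\le M^{1/5}$.*

*(i) An inactive subnetwork has $F_j(x_i)^2\le M^{-3/4}$. If $\|\theta_j\|^2\le R$, then $\|f_j\|\le M^{-1/3}$.*

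*(ii) With $\mu$-probability at least $1-e^{-n}$,*

$$\|K^\flat-K_\lambda\|_{\rm op}\le1/n,\qquad \|\theta\|\le M,\qquad \|y-f_\theta\|\le M^{1/4}.\tag{6}$$

*(iii) $\mu(\|\theta_1\|^2>R)\le2M^{-2/5}$.*

When $L=L_n$ we take $R=8\log M$. The hypothesis holds because $(4R/L)^L=n^{O(\log C_1)}$.

### 4.2 Approximation Error Analysis

Given the hidden weights $v$, define the ridge quantities

$$z=(K+TI)^{-1}y,\qquad \bar a=F^\top z,\qquad \bar f=F\bar a=y-Tz.$$

Since $\langle z,\bar f\rangle=\|\bar a\|^2$,

$$\|\bar f-f_0\|^2+T\|\bar a\|^2=\underbrace{T\langle z,f_0\rangle}_{\text{approximation}}+\underbrace{\langle\xi,\bar f-f_0\rangle}_{\text{estimation}}.\tag{7}$$

The next proposition takes the place of global optimality.

**Proposition 7.** *Let $L=L_n$. For every $\|u\|\le1$,*

$$\mathbb E_\mu|\langle z,\phi_u\rangle|\lesssim\omega(u)\sqrt{\log n}.$$

If the correlation were larger, an idle subnetwork could turn into $\phi_u$ while the other output weights compensate. This path climbs only $O(\log n)$ in $U$ and then descends much further. A law satisfying (5) puts little mass at the start of such a path.

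### 4.3 Estimation Error Analysis

**Proposition 8.** *Let $L=L_n$. Then $\mathbb E_\mu M_a\le\mathbb E_\mu\|\bar a\|^2+1$.*

The inactive subnetworks together fit $O(d_\lambda)$ units of noise, and each active one fits $O(\log n)$. By Proposition 8, the term $T\|\bar a\|^2$ in (7) pays for all the active ones. This yields Theorem 3.

To derive Theorem 1, we expand $f_0$ in translates and dilates of the head

$$\psi(x)=\Big(1-\sum_{i=1}^d|x^{(i)}|^k\Big)_+^k,$$

where $x^{(i)}$ are the coordinates of $x$.

**Proposition 9.** *Let the design be $\Lambda$-regular, let $n^{-1/d}\le h\le1$, and choose $\lambda$ so that $\kappa^2=h^{-(d+2k+1)}/n$. Then $d_\lambda\lesssim\Lambda h^{-d}$. For $x_0\in[-1,2]^d$ and $n^{-1/d}\lesssim\rho\le1$,*

$$\big\|\psi\big((\cdot-x_0)/\rho\big)\big\|_\lambda^2\lesssim\Lambda n\rho^d\min\{1,h/\rho\}^{2k+1}.$$

## 5 Conclusion and Discussion

Noisy gradient descent makes a weight-decayed parallel network locally adaptive in polynomial time. Depth has a computational role in addition to the statistical one found by Zhang and Wang: it lowers the barrier between an idle subnetwork and a useful one to a height that noise can cross.

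The results have limits. The exponents in (3) are large, so this is not a practical training recipe. The subnetworks have narrow, capped upper layers, unlike the constant-width subnetworks of Zhang and Wang, and error is measured on the design. We do not know whether the ReLU network remains optimal for $\alpha>(d+3)/2$. Theorem 4 concerns the overparameterized regime (3) and does not exclude shallow networks of a carefully tuned smaller size.

## References

- S. Agapiou, I. Castillo, P. Egels (2026). Leveraging tails for adaptation. arXiv:2606.20480.
- F. Bach (2017). Breaking the curse of dimensionality with convex neural networks. *JMLR*.
- D. Bakry, I. Gentil, M. Ledoux (2014). *Analysis and Geometry of Markov Diffusion Operators*.
- K. Balasubramanian, S. Chewi, M. Erdogdu, A. Salim, M. Zhang (2022). Towards a theory of non-log-concave sampling. *COLT*.
- B. Banerjee, S. Sarkar (2026). Training neural networks to be locally adaptive. arXiv:2611.22198.
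- M. Bebendorf (2003). A note on the Poincaré inequality for convex domains. *Z. Anal. Anwend.*
- E. B. Davies (1989). *Heat Kernels and Spectral Theory*.
- D. Donoho, I. Johnstone (1998). Minimax estimation via wavelet shrinkage. *Ann. Statist.*
- M. Fukushima, Y. Oshima, M. Takeda (2011). *Dirichlet Forms and Symmetric Markov Processes*.
- J. Hron, R. Novak, J. Pennington, J. Sohl-Dickstein (2022). Wide Bayesian neural networks have a simple weight posterior. *ICML*.
- K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman, D. Wu (2024). Locally stationary distributions. arXiv:2405.20849.
- T. Mao, J. Siegel, J. Xu (2024). Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. Preprint.
- R. Parhi, R. Nowak (2021). Banach space representer theorems for neural networks and ridge splines. *JMLR*.
- P. Savarese, I. Evron, D. Soudry, N. Srebro (2019). How do infinite width bounded norm networks look in function space? *COLT*.
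- E. M. Stein (1970). *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory*.
- T. Suzuki (2019). Adaptivity of deep ReLU network for learning in Besov and mixed smooth Besov spaces. *ICLR*.
- T. Suzuki, S. Akiyama (2021). Benefit of deep learning with non-convex noisy gradient descent. *ICLR*.
- M. Tipping, A. Faul (2003). Fast marginal likelihood maximisation for sparse Bayesian models. *AISTATS*.
- H. Triebel (1983). *Theory of Function Spaces*.
- M. Tsipory, O. Gaash, I. Harel, N. Srebro, D. Soudry (2026). Global convergence in deep networks via the second law of thermodynamics. arXiv:2610.24775.
- R. Wongkew (1993). Volumes of tubular neighbourhoods of real algebraic varieties. *Pacific J. Math.*
- K. Zhang, Y.-X. Wang (2023). Deep learning meets nonparametric regression: Are weight-decayed DNNs locally adaptive? *ICLR*. arXiv:2204.09664.
- J. Zhou, P. Wang, Y. Lei, Y. Ying, D.-X. Zhou (2026). Optimal rates for generalization of gradient descent methods with deep neural networks. arXiv:2606.06764.

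## A Other Related Works

**Langevin dynamics without mixing.** Balasubramanian et al. (2022) use small Fisher information as a notion of stationarity, and prove it for time averages with smooth potentials. Liu et al. (2024) show that locally stationary laws can solve inference problems, and we follow their principle. Comparison of the trajectory with its Gaussian initialization also underlies Tsipory et al. (2026), who bound the training loss.

**Depth and sparsity.** The $\ell_{2/L}$ equivalence appears in Savarese et al. (2019). Agapiou et al. (2026) obtain adaptive posteriors from priors with tail exponent $2/\log n$ and relate these to logarithmic depth. The quantities $Q$ and $S$ in Appendix C.1 are the quality and sparsity factors of Tipping & Faul (2003), who use them to add basis functions explicitly. Banerjee & Sarkar (2026) take a different approach to training locally adaptive networks.

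**Kernels.** Theorem 4 is a growing-depth, finite-time counterpart of the Gaussian process limit of wide Bayesian networks (Hron et al., 2022). The ridge representation in Appendix D is standard (Bach, 2017; Mao et al., 2024).

## B Proof of Local Stationarity

Because $C_1$ is large, every power of $n$ below whose exponent depends only on $d,k,w,B$ is at most $M^{1/100}$. This includes $5^L$. The exponent in a generic bound $n^C$ may depend on $C_1$. It does not depend on $C_3$ unless stated, and never on $C_4$.

For $s\le1$ we have $s^2/4\le\mathbb E\min\{(sZ)_+,2\}^2\le s^2$. At $s=1$ this gives $\kappa^2\ge M4^{-L}>n^B$. Hence an admissible $\lambda$ has $s\le1$. If $L=L_n$, then $s^{2L}\ge\kappa^2/M$ also gives $s\gtrsim1$.

### B.1 The Diffusion

The potential $U$ is locally Lipschitz and $e^{-U}$ is integrable. So (4) is the conservative, $\pi$-symmetric diffusion associated with the Dirichlet form $\int\|\nabla g\|^2d\pi$ (Fukushima et al., 2011). Let $P_t$ be its semigroup and $\mathcal L$ its generator.

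We use Stein's theorem (Stein, 1970; Davies, 1989, Theorem 1.4.2). For $1<r\le2$, a symmetric Markov semigroup extends to a holomorphic family of contractions on $L^r$ in the sector of half-angle $\pi(1-1/r)$. For $r=1+1/E$ with $E\ge1$, Cauchy's formula therefore gives

$$\|\mathcal LP_t\|_{L^r\to L^r}\le2E/t.$$

Take $E=M^{1/5}$, and start (4) from $\mu_0\propto\min\{1,e^{E-\mathcal E}\}\gamma$. Since

$$\mathbb E_\gamma\mathcal E=\frac{\|y\|^2+\operatorname{tr}K_\lambda}{2T}\le n^{B+2},$$

Markov's inequality shows that $\mu_0$ is within $1/n$ of $\gamma$, and that $\mu_0\le2\gamma$.

Let $\mathcal Z=\mathbb E_\gamma e^{-\mathcal E}$, which lies in $[e^{-E},1]$ by Jensen's inequality. The density $g_0=d\mu_0/d\pi$ lies between $\mathcal Z$ and $2\mathcal Ze^E$. So does the density $g_t=P_tg_0$ of the law $\mu_t$. This gives the first bound in (5) at every time.

It also gives $|\log g_t|\le E+1$ and $\|g_0\|_{L^r}\le2e$. Hence

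$$I(\mu_t\|\pi)=-\int(\mathcal Lg_t)\log g_t\,d\pi\lesssim E^2/t.\tag{8}$$

Set $t_*=Nn^{-C_4}\ge n^{C_3}$ and $\mu=\mu_{t_*}$. This law satisfies (5) and is symmetric in the subnetworks.

The density bound and Gaussian tails show that $\mu_t(\|\theta\|>M)\le e^{-M}$. They also show that every fixed moment of $\|\theta\|$ is at most $n^C$, uniformly in $t$.

### B.2 Discretization

In this subsection exponents may depend on $C_3$. Let $\bar\eta=n^{-C_4}$, and let $\underline t$ be the last multiple of $\bar\eta$ not exceeding $t$.

The cap gives $\|\nabla U\|\le n^C(1+\|\theta\|)^{2\Delta+2}$. A union bound over grid times and Brownian increments shows that, with probability at least $1-e^{-n}$,

$$\|\theta_t\|<2M\quad\text{and}\quad\|\theta_t-\theta_{\underline t}\|\le\bar\eta^{1/4}\qquad\text{for all }t\le t_*.$$

Put $\varepsilon=\bar\eta^{1/(8k+8)}$. Call $\theta$ *safe* if the following hold in every subnetwork and at every design point.

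- Each first-layer preactivation has absolute value above $\varepsilon$.
- Each weight $c_{j\ell}$ is more than $\varepsilon$ away from $0$ and $2/s$.
- If some first-layer unit is on, the second-layer preactivation has absolute value above $\varepsilon^{k+1}$.

Within distance $\bar\eta^{1/4}$ of a safe point of norm at most $2M$, no unit changes state. So $\nabla U$ is $n^C$-Lipschitz there.

The unsafe set is a union of $n^C$ sets, each with sections of length at most $2\varepsilon$ along one coordinate. That coordinate is a first-layer bias, a weight $c_{j\ell}$, or the weight $b_r$ of a unit whose output exceeds $\varepsilon^k$. Write $\mu_t$ also for the Lebesgue density. Each of these sets has probability at most

$$2\varepsilon\int\|\nabla\mu_t\|\le2\varepsilon\Big(\sqrt{I(\mu_t\|\pi)}+\mathbb E_{\mu_t}\|\nabla U\|\Big)\le\varepsilon n^C(1+t^{-1/2}),$$

by (8).

Start the interpolated Euler scheme from $\mu_0$, and stop both processes at the exit time $\tau$ from the ball of radius $2M$. By Girsanov's theorem, the relative entropy of the stopped diffusion with respect to the stopped scheme is

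$$\frac14\,\mathbb E\int_0^{t_*\wedge\tau}\|\nabla U(\theta_t)-\nabla U(\theta_{\underline t})\|^2dt\le n^C(\bar\eta^{1/2}+\varepsilon+e^{-n}).$$

This is at most $n^{-3}$ when $C_4$ is large. Pinsker's inequality, the bound on the exit probability, and the distance between $\mu_0$ and $\gamma$ prove Proposition 5. ∎

### B.3 Proof of Lemma 6

Let $\Gamma(c)=\prod_\ell\min\{(c_\ell)_+,2/s\}$. Then

$$G^2=\frac{\kappa^2\Gamma^2}{M\,\mathbb E_\gamma\Gamma^2},\qquad \mathbb E_\gamma\Gamma^2\ge4^{-L},\qquad \mathbb E_\gamma\Gamma^4\le(3/2)^L.$$

For an inactive subnetwork, the AM–GM inequality gives $\Gamma^2\le(R/L)^L$. Also $\phi_u(x_i)^2\lesssim R^\Delta$. Thus $F_j(x_i)^2\lesssim n^BM^{-4/5}$, which proves (i).

A Chernoff bound gives

$$\gamma(\|\theta_1\|^2>R)\le2^{(D+L+1)/2}e^{-R/4}\le1/M.$$

By Cauchy–Schwarz, each entry of $\mathbb E_\gamma K^\flat-K_\lambda$ has size at most $Cn^B5^LM^{-1/2}\le n^{-2}/2$. By (i) and Hoeffding's inequality, some entry of $K^\flat$ differs from its mean by more than $n^{-2}/2$ with $\gamma$-probability at most $2n^2\exp(-M^{1/2}/2n^4)$. Multiplying by the density bound $2\exp(M^{1/5})$ controls the first event in (6).

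The second event was treated in B.1. The third fails with probability at most $2\exp(M^{1/5}-M^{1/2}/2T)$. This proves (ii).

Finally, $\mathrm{KL}(\mu\|\gamma)\le M^{1/5}+1$. Since $\gamma$ is a product and $\mu$ is symmetric, the marginal of $\theta_1$ has relative entropy at most $(M^{1/5}+1)/M$. Pinsker's inequality gives (iii). ∎

### B.4 The Output Layer

Under $\pi$, the law of $a$ given $v$ is $\mathcal N(\bar a,(I+F^\top F/T)^{-1})$. Its covariance is at most $I$. For such a Gaussian reference law, the logarithmic Sobolev and Talagrand inequalities bound squared Wasserstein distance by relative Fisher information (Bakry et al., 2014).

Apply this conditionally on $v$. The conditional Fisher informations average to at most $I(\mu\|\pi)$. We obtain a vector $\tilde a$, coupled with $\theta\sim\mu$, such that

$$\tilde a\mid v\sim\mathcal N\big(\bar a,(I+F^\top F/T)^{-1}\big),\qquad \mathbb E\|a-\tilde a\|^2\le\delta^2.\tag{9}$$

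## C Proof of the Oracle Inequality

In this appendix $L=L_n$ and $R=8\log M$.

### C.1 Proof of Proposition 7

Fix $u$, and write $\phi=\phi_u$ and $\omega=\omega(u)$. A prime denotes a quantity formed from subnetworks $2,\dots,M$ only. Put

$$\zeta=(K'+TI)^{-1}\phi,\qquad Q=\langle y,\zeta\rangle,\qquad S=\langle\phi,\zeta\rangle=\|F'^\top\zeta\|^2+T\|\zeta\|^2.$$

These depend only on $v'$. For a constant $A$ to be chosen, let

$$\mathcal B=\big\{\theta':\ |Q|\ge2\omega\sqrt{A\log n},\ \ S\le\omega^2,\ \ \|y-F'a'\|\le2M^{1/4}\big\}.$$

We consider three sets of values of $\theta_1$:

$$\begin{aligned}
\Omega_0&=\{\|\theta_1\|^2\le R\},\\
\Omega_1&=\{\|v_1\|^2\le R+4L/s^2,\ |a_1|\le1/M\},\\
\Omega_2&=\{\|u_1-u\|_\infty\le1/M,\ c_1\in[3/(2s),2/s]^L,\ |a_1|\le1/M\}\subset\Omega_1.
\end{aligned}$$

Let $\varrho=\sqrt{d\mu/d\pi}$, so that $\int\|\nabla\varrho\|^2d\pi\le\delta^2/4$. We will show that $\mu(\Omega_0\times\mathcal B)$ is small.

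**Step 1: preparing an idle subnetwork.** On $\Omega_0$ we have $\|f_1\|\le M^{-1/3}$ by Lemma 6. The same holds on $\Omega_1$, because $G\le2^L$, $\|u_1\|^2\lesssim\log n$ and $|a_1|\le1/M$. Hence, for $\theta'\in\mathcal B$ and $\theta_1\in\Omega_0\cup\Omega_1$,

$$|U(\theta_1,\theta')-U(0,\theta')|\le C\log n.\tag{10}$$

On a bounded convex set $\Omega$, the Poincaré inequality for Lebesgue measure holds with constant at most $\operatorname{diam}(\Omega)^2$ (Bebendorf, 2003). Comparing $\varrho$ with its mean on $\Omega$ gives, for any $\Omega'\subset\Omega$ of positive volume,

$$\int_\Omega\varrho^2\le\frac{3|\Omega|}{|\Omega'|}\Big(\int_{\Omega'}\varrho^2+\operatorname{diam}(\Omega)^2\int_\Omega\|\nabla\varrho\|^2\Big).\tag{11}$$

A ball of radius $r$ has volume at most $e^{4r^2}$ in every dimension, so $|\Omega_0|,|\Omega_1|\le n^C$. Also $|\Omega_2|\ge n^{-C}$, and $\Omega_0\cap\Omega_1$ contains $[0,1]^{D+L}\times[-1/M,1/M]$.

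Apply (11) in the variable $\theta_1$ to the pair $(\Omega_0,\Omega_0\cap\Omega_1)$, and then to $(\Omega_1,\Omega_2)$. Insert the weight $e^{-U}$ using (10), and integrate over $\mathcal B$. This gives

$$\mu(\Omega_0\times\mathcal B)\le n^C\big(\mu(\Omega_2\times\mathcal B)+\delta^2\big),\tag{12}$$

where $C$ does not depend on $A$.

**Step 2: switching it on.** Put $\tau_*=\operatorname{sign}(Q)\sqrt{A\log n}/\omega$. For $0\le t\le1$, define $\Phi_t$ on $\Omega_2\times\mathcal B$ by keeping $v$ fixed and setting

$$a_1\mapsto a_1+t\tau_*/G(c_1),\qquad a'\mapsto a'-t\tau_*F'^\top\zeta.$$

For each $v$ this is a translation in $a$. So $\Phi_t$ is injective and preserves volume.

On $\Omega_2$,

$$G(c_1)\ge s^{\Delta+1}(3/2)^L\ge n^{k^2+2}\ge|\tau_*|.$$

Thus $a_1$ moves by at most 1. The squared length of the whole path is at most $1+\tau_*^2S\le1+A\log n$.

Let $r=y-F'a'$ and $\tau=t\tau_*$. At $\Phi_t\theta$, the first subnetwork equals $\tau\phi$ up to an error of norm at most $2M^{-1/3}$. Since $\phi-K'\zeta=T\zeta$, the residual is $r-\tau T\zeta$ up to the same error. This vector has norm $O(M^{1/4})$, so the error changes $U$ by $o(1)$. Moreover,

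$$\frac{\|r-\tau T\zeta\|^2-\|r\|^2}{2T}+\frac{\|a'-\tau F'^\top\zeta\|^2-\|a'\|^2}2=-\tau Q+\frac{\tau^2S}2\le-tA\log n.$$

Therefore $U(\Phi_t\theta)\le U(\theta)+1-tA\log n$.

Now integrate the inequality

$$\varrho(\theta)^2\le2\varrho(\Phi_1\theta)^2+2(1+A\log n)\int_0^1\|\nabla\varrho(\Phi_t\theta)\|^2dt$$

against $\pi$ over $\Omega_2\times\mathcal B$, and change variables. We obtain

$$\mu(\Omega_2\times\mathcal B)\le2e\,n^{-A}+e(1+A\log n)\delta^2.$$

Choose $A$, and then $C_3$, large. By (12), $\mu(\Omega_0\times\mathcal B)\le n^{-k^2-3}$.

**Step 3: conclusion.** Suppose (6) holds and $\theta_1\in\Omega_0$. Then $K'\succeq K_\lambda-(2/n)I$, so $S\le\omega^2$. Also $\|y-F'a'\|\le2M^{1/4}$. The resolvent identity gives

$$|\langle z,\phi\rangle-Q|\le\|F_1\|^2\|y\|\|\phi\|\le n^{-k^2-1}.$$

Hence $|\langle z,\phi\rangle|\le3\omega\sqrt{A\log n}$ unless $\theta'\in\mathcal B$. By Lemma 6 and Step 2, all the exceptional events together have probability at most $2n^{-k^2-3}$. On them we use $|\langle z,\phi\rangle|\le\|y\|\|\phi\|\lesssim n$. ∎

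### C.2 Proof of Proposition 8

Let $m_j=\Delta+\#\{\ell:c_{j\ell}<2/s\}$. By homogeneity, $v_j\cdot\nabla_{v_j}F_j=m_jF_j$ almost everywhere. Put $t_j=\|v_j\|^2$ and $\chi(t)=\min\{1,e^{(t-R)/4}\}$. The vector field

$$X_j=\chi(t_j)\big(v_j\cdot\nabla_{v_j}-m_ja_j\partial_{a_j}\big)$$

leaves $f_\theta$ unchanged, so $X_j\cdot\nabla U=\chi(t_j)(t_j-m_ja_j^2)$. With $D'=D+L$, its divergence is

$$\operatorname{div}X_j=\chi(t_j)(D'-m_j)+2\chi'(t_j)t_j.$$

The discontinuous factor $m_j$ occurs only in the $a_j$ component and does not depend on $a_j$. Integration by parts is therefore valid, and gives

$$\big|\mathbb E_\mu[X_j\cdot\nabla U-\operatorname{div}X_j]\big|=\Big|\mathbb E_\mu\Big[X_j\cdot\nabla\log\frac{d\mu}{d\pi}\Big]\Big|\le n^C\delta.$$

We have $\chi'\le\chi/4$. By (9), $\mathbb E[\tilde a_j^2\mid v]\le\bar a_j^2+1$. Thus

$$\mathbb E_\mu\big[\chi(t_j)(t_j/2-D')\big]\le\mathbb E_\mu\big[\chi(t_j)m_j(a_j^2-1)\big]+n^C\delta\le(\Delta+L)\,\mathbb E_\mu\bar a_j^2+n^{C'}\delta.$$

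For an active subnetwork, the integrand on the left is at least $R/2-D'\ge\Delta+L+2$. For any subnetwork it is at least $-D'e^{(2D'-R)/4}\ge-1/M$. Sum over $j$, with $C_3$ so large that $Mn^{C'}\delta\le1$. ∎

### C.3 Proof of Theorem 3

**The noise term.** Let $P$ project onto the eigenspaces of $K_\lambda$ with eigenvalue at least 1. Both $\operatorname{rank}P$ and $\operatorname{tr}(P^\perp K_\lambda)$ are at most $2d_\lambda$. Assume (6), and put

$$e=P^\perp\sum_{j\text{ inactive}}\bar a_jF_j.$$

Then $\|e\|^2\le2\|\bar a\|^2$ and $\langle\xi,e\rangle\le\|\bar a\|\sqrt{Y_1}$, where

$$Y_1=\xi^\top P^\perp K_\lambda P^\perp\xi+\|\xi\|^2/n,\qquad \mathbb EY_1\lesssim1+d_\lambda.$$

Fix an $M^{-\Delta-2}$-net of the ball of radius $M$ in $\mathbb R^D$, with at most $n^C$ points. Round each active $u_j$ to this net. Since $\sum_j|\bar a_j|\le\sqrt M\|y\|$ and $G\le2^L$, this changes $\bar f$ by at most $1/n$.

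So $\bar f-f_0-e$ is within $1/n$ of a subspace spanned by the range of $P$, the vector $f_0$, and $M_a$ heads from the net. Let $\Pi$ be the projection onto this subspace.

For a fixed subspace with $i$ heads,

$$\mathbb E\exp(\|\Pi\xi\|^2/4\sigma^2)\le2^{(2d_\lambda+1+i)/2}.$$

There are at most $n^{Ci}$ such subspaces. Let $Y_2$ be the maximum of $\|\Pi\xi\|^2-C'i\log n$ over all of them and all $i\ge0$. For $C'$ large, summing the exponential moments and applying Jensen's inequality gives $\mathbb EY_2\lesssim1+d_\lambda$. Consequently, on (6),

$$\begin{aligned}
\langle\xi,\bar f-f_0\rangle&\le\|\Pi\xi\|\big(\|\bar f-f_0\|+\sqrt2\|\bar a\|+1\big)+\|\bar a\|\sqrt{Y_1}+\|\xi\|/n\\
&\le\tfrac14\|\bar f-f_0\|^2+C\big(\|\bar a\|^2+M_a\log n+Y_1+Y_2+1\big).
\end{aligned}\tag{13}$$

The constant does not depend on $C_2$. Outside (6) the left side is $O(n)$, so its contribution to the expectation is negligible.

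**The signal term.** Since $Tz=\xi+f_0-\bar f$,

$$T\langle z,f_0\rangle\le T\langle z,f_\nu\rangle+|\langle\xi,f_0-f_\nu\rangle|+\tfrac14\|\bar f-f_0\|^2+\|f_0-f_\nu\|^2.$$

Insert this and (13) into (7). Take expectations over $\mu$ and over the values of $y$ allowed in Section 4. Apply Proposition 7 under the integral defining $f_\nu$, and Proposition 8 to $M_a$. For $C_2$ large, the terms in $\|\bar a\|^2$ on the right are at most half of the one on the left. Writing $\mathcal R$ for the right side of Theorem 3, we get

$$\mathbb E\|\bar f-f_0\|^2+T\,\mathbb E\|\bar a\|^2\lesssim\mathcal R.\tag{14}$$

**The fluctuation of the iterate.** The matrix $K-K^\flat$ has rank at most $M_a$. When $\|K^\flat-K_\lambda\|_{\rm op}\le1/n$, eigenvalue interlacing and (9) give

$$\mathbb E\big[\|F(\tilde a-\bar a)\|^2\mid v\big]=T\operatorname{tr}\big(K(K+TI)^{-1}\big)\le T(M_a+d_\lambda+1).$$

Otherwise this quantity is at most $Tn$. By Proposition 8 and (14), its expectation is $O(\mathcal R)$.

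On $\{\|\theta\|\le M\}$ we have $\|F\|_{\rm op}\le n^C$, so $F(a-\tilde a)$ contributes at most $n^{2C}\delta^2\le1$. Because the loss is truncated, the exceptional events and the total variation error of Proposition 5 add $O(1)$ to $n\,\mathrm{MSE}$. ∎

## D Proof of Proposition 9

Put $\alpha_k=k+(d+1)/2$, so that $\kappa^{-2}=nh^{2\alpha_k}$.

### D.1 Smooth Functions as Averages of Heads

**Lemma 10.** *Every $g\in C_c^\infty(\mathbb R^d)$ can be written on $[0,1]^d$ as $\mathbb E_{u\sim\mathcal N(0,I)}[\mathsf p(u)\phi_u]$, with $\mathbb E\,\mathsf p^2\lesssim\|g\|_{H^{\alpha_k}}^2$.*

*Proof.* We first isolate a ridge function. For $b\in[1,2]^w$, the head is the polynomial $(\sum_rb_rz_r)^k$ in $b$, where $z_r=(W_r\cdot\tilde x)_+^k$. Monomials are linearly independent on this box. So integration against a fixed polynomial weight extracts the coefficient of $b_1b_2^{k-1}$, which is $kz_1z_2^{k-1}$.

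Next restrict $W_2$ to a box on which $W_2\cdot\tilde x>0$ throughout $[0,1]^d$. There $z_2^{k-1}$ is a polynomial in $W_2$, and its top power of the bias has coefficient 1. Extract this coefficient in the same way, and integrate $W_3,\dots,W_w$ against uniform densities on unit boxes. We obtain $(W_1\cdot\tilde x)_+^k$ as the integral of $\phi_u(x)$ against a bounded, compactly supported weight in the other parameters.

Fourier inversion in polar coordinates gives

$$g(x)=\int_{S^{d-1}}g_e(e\cdot x)\,de,\qquad g_e(t)=c_d\int_{\mathbb R}\hat g(\tau e)|\tau|^{d-1}e^{i\tau t}d\tau.$$

By Plancherel's theorem, $\int\|g_e\|_{H^{k+1}}^2de\lesssim\|g\|_{H^{\alpha_k}}^2$. Multiply $g_e$ by a smooth cutoff equal to 1 on $[-\sqrt d,\sqrt d]$, and call the result $\tilde g_e$. Taylor's formula gives

$$g(x)=\frac1{k!}\iint\tilde g_e^{(k+1)}(t)\,(e\cdot x-t)_+^k\,dt\,de\qquad\text{on }[0,1]^d.$$

Substitute $W_1=r(e,-t)$ and average over $r\in[1,2]$. All parameters now range over a fixed compact set, on which the Jacobian and the Gaussian density are bounded above and below. ∎

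### D.2 Local Polynomial Approximation of Heads

Fix a smooth cutoff $\chi_0$ equal to 1 on $[-1,1]^d$ and supported in $[-2,2]^d$. For $\|u\|\le1$ and $h\le\rho\le1$, consider

$$g(x)=(\chi_0\phi_u)\big((x-x_0)/\rho\big).$$

The dilates of $\psi$ are constant multiples of such functions. Partition $\mathbb R^d$ into cubes $Q$ of side $h$. Let $\epsilon_Q$ be the least uniform error in approximating $g$ by a polynomial of degree $k$ on the tripled cube $3Q$.

The function $\chi_0\phi_u$ has uniformly bounded weak derivatives through order $k$. Its derivatives of order $k+1$ are uniformly bounded away from the zero sets of the nonzero polynomials among

$$W_r\cdot\tilde x\quad(r\le w),\qquad \sum_{r\in\mathcal I}b_r(W_r\cdot\tilde x)^k\quad(\mathcal I\subset\{1,\dots,w\}).$$

Within a fixed ball, the $r$-neighborhood of the zero set of a nonzero polynomial of bounded degree has volume $O(r)$ for $r\le1$ (Wongkew, 1993).

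So $O((\rho/h)^{d-1})$ tripled cubes meet these sets in the rescaled support, and they have $\epsilon_Q\lesssim(h/\rho)^k$. The other $O((\rho/h)^d)$ relevant cubes have $\epsilon_Q\lesssim(h/\rho)^{k+1}$. Therefore

$$h^d\sum_Q\epsilon_Q^2\lesssim\rho^d(h/\rho)^{2k+1}=:\Theta.\tag{15}$$

**Effective dimension.** Let $V\subset\mathbb R^n$ consist of the piecewise polynomials of degree $k$ on the partition. Then $\dim V\lesssim h^{-d}$. Take $\rho=1$ and $x_0=0$ in (15), and use regularity of the design and homogeneity. This gives

$$\operatorname{dist}(\phi_u,V)^2\lesssim\|u\|^{2\Delta}\Lambda nh^{2k+1}\qquad\text{for all }u.$$

Since $K_\lambda(K_\lambda+I)^{-1}$ is at most $I$ and at most $K_\lambda$,

$$d_\lambda\le\dim V+\kappa^2\,\mathbb E\operatorname{dist}(\phi_u,V)^2\lesssim\Lambda h^{-d}.$$

**The norm of a bump.** Let $\tilde g$ be the convolution of $g$ with a fixed smooth kernel, rescaled to have support in $[-h,h]^d$, that reproduces polynomials of degree $k$. On $Q$ we have $|g-\tilde g|\lesssim\epsilon_Q$, and $|\partial^r\tilde g|\lesssim h^{-r}\epsilon_Q$ for each order $r\ge k+1$.

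By (15), $\|g-\tilde g\|^2\lesssim\Lambda n\Theta$. Interpolating between integer orders gives $\|\tilde g\|_{H^{\alpha_k}}^2\lesssim h^{-2\alpha_k}\Theta$. Here we used $\alpha_k\ge k+1$ and $\|\tilde g\|_{L^2}^2\lesssim\rho^d\le h^{-2\alpha_k}\Theta$.

Apply Lemma 10 to $\tilde g$. For every $\zeta\in\mathbb R^n$, Cauchy–Schwarz gives

$$\langle\zeta,g\rangle^2\le\big(\|g-\tilde g\|^2+\kappa^{-2}\mathbb E\,\mathsf p^2\big)\,\zeta^\top(I+K_\lambda)\zeta.$$

Hence $\|g\|_\lambda^2\lesssim\Lambda n\Theta$. For $\rho<h$ we use $\|g\|_\lambda^2\le\|g\|^2\lesssim\Lambda n\rho^d$. ∎

## E Proof of the Main Theorems

### E.1 Proof of Theorem 1 and Corollary 2

The list consists of the values of $\lambda$ in Proposition 9 for dyadic $h\in[n^{-1/d},1]$. All are admissible. Choose $h\asymp n^{-1/(2\alpha+d)}$.

**Expansion in heads.** Take $g_j$ as in (1). Choose $c_0\le1$ so that $\hat\psi$ has no zero in the ball of radius $4c_0$, and let $\rho_j=c_02^{-j}$. Dividing Fourier transforms gives

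$$g_j(x)=\int\mathsf m_j(x_0)\,\rho_j^{-d}\psi\big((x-x_0)/\rho_j\big)\,dx_0,\qquad \|\mathsf m_j\|_{L^p}\lesssim2^{-j\alpha}.$$

The norm bound holds because the multiplier can be taken to be a dilate of one fixed smooth, compactly supported function. For $x\in[0,1]^d$ only $x_0\in[-1,2]^d$ contributes, and on that cube $\int|\mathsf m_j|\lesssim2^{-j\alpha}$.

Use the $2d$ first-layer preactivations $\pm(x^{(i)}-x_0^{(i)})$ and one constant preactivation $\rho$. After rescaling the parameters by a constant, this gives

$$\psi\big((\cdot-x_0)/\rho\big)=C\rho^{-k^2}\phi_u\quad\text{with }\|u\|\le1.$$

Thus $\sum_{j\le j_*}g_j=f_\nu$ for a signed measure $\nu$. We take $2^{j_*}\asymp n^{1/d}$ if $p\le2$, and $2^{j_*}\asymp1/h$ if $p>2$. In both cases $\nu$ has total mass $O(n^{1+k^2})$. By Proposition 9,

$$\int\omega\,d|\nu|\lesssim1+\sqrt{\Lambda n}\sum_{j\le j_*}2^{-j(\alpha-d/2)}\min\{1,2^jh\}^{k+1/2}\lesssim\sqrt{\Lambda n}\,h^{\alpha-d/2}\log n.$$

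For the terms with $2^jh\le1$ we used $\alpha\le k+(d+1)/2$. Finer levels occur only when $p\le2$, and then $\alpha>d/2$.

**The remainder.** The Plancherel–Pólya inequality states that, over a partition into cubes of side $2^{-j}$,

$$\Big(\sum_Q\sup_Q|g_j|^p\Big)^{1/p}\lesssim2^{jd/p}\|g_j\|_{L^p}.$$

Each cube contains $O(\Lambda\max\{1,n2^{-jd}\})$ design points.

- If $p\le2$ and $j>j_*$, then $\|g_j\|\lesssim\sqrt\Lambda\,2^{-j(\alpha-d/p)}$. Hence $\|f_0-f_\nu\|^2\lesssim\Lambda$.
- If $p>2$, Hölder's inequality gives $\|g_j\|\lesssim\sqrt{\Lambda n}\max\{1,2^{jd}/n\}^{1/p}2^{-j\alpha}$. Hence $\|f_0-f_\nu\|^2\lesssim\Lambda nh^{2\alpha}$.

Since $nh^{2\alpha}\asymp\sqrt n\,h^{\alpha-d/2}\asymp h^{-d}$, Theorem 3 gives the stated rate.

**Validation.** Draw an independent $\xi'\sim\mathcal N(0,\sigma^2I)$. Then $y+\xi'$ and $y-\xi'$ are independent samples with noise variance $2\sigma^2$. Train on the first for each $\lambda$ in the list, with the constants in (3) chosen for this variance. Clip the outputs to $[-1,1]$, and select the candidate $\check f$ closest to the second sample.

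For any fixed index in the list, with clipped output $\hat f$,

$$\|\check f-f_0\|^2\le\|\hat f-f_0\|^2+2\langle\xi-\xi',\check f-\hat f\rangle.$$

Conditionally on the candidates, the inner product is at most $\|\check f-\hat f\|$ times the largest absolute value of $O(\log n)$ Gaussians of variance $2\sigma^2$. Therefore

$$\mathbb E\|\check f-f_0\|^2\lesssim\mathbb E\|\hat f-f_0\|^2+\log\log n.$$

**BV classes.** For $m\ge1$, use $BV(m)\subset B^{m+1}_{1,\infty}$. For $m=0$, extend $f_0$ by zero. The bound on $\int\omega\,d|\nu|$ applies with $\alpha=p=1$, and only the remainder needs a new argument.

The partial sum $f_\nu$ is the convolution of $f_0$ with a Schwartz kernel of integral one at scale of order $1/n$. Bounded variation and regularity of the design give

$$\sum_i|f_0(x_i)-f_0(x_i-t)|\lesssim\Lambda(1+n|t|).$$

So the remainder has $\ell_1$ norm $O(\Lambda)$ and bounded entries. Thus $\|f_0-f_\nu\|^2\lesssim\Lambda$. ∎

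### E.2 Proof of Theorem 4

Take $R=8(C_1+C_3+1)\log n$. Since $L=o(\log n)$, we have $R^\Delta(4R/L)^L=n^{o(1)}$, so Lemma 6 applies.

**No subnetwork becomes active.** Run (4) from $\mu_0$, and let $\tau$ be the first time at which some $\|\theta_j\|^2\ge R$. Put $V_j=e^{\|\theta_j\|^2/4}$. With $m_j$ as in C.2,

$$\mathcal LV_j=V_j\Big(\frac{D+L+1}2-\frac{\|\theta_j\|^2}4+\frac{(m_j+1)\langle y-f_\theta,f_j\rangle}{2T}\Big).$$

Before $\tau$ we have $\|f_j\|\le M^{-1/3}$. If also $\|y-f_\theta\|\le M^{1/4}$, the last fraction is at most 1. Maximizing over $\|\theta_j\|$ then gives

$$\mathcal LV_j\le e^{(D+L+1)/2}=n^{o(1)}.$$

Otherwise $\mathcal LV_j$ is bounded by a power of $n$. By the density bound in B.1, this case has probability at most $e^{-n}$ at each time. Also $\mathbb E_{\mu_0}V_j=n^{o(1)}$. Itô's formula and Markov's inequality give

$$\mathbb P(\tau\le t_*)\le Me^{-R/4}(1+t_*)\,n^{o(1)}\le1/n.$$

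**Comparison with the kernel estimator.** With probability $1-O(1/n)$ we now have $K=K^\flat$, and hence $\|K-K_\lambda\|_{\rm op}\le1/n$. The resolvent identity gives $\|\bar f-\hat f_{\rm ker}\|\le1$. By (9), again with probability $1-O(1/n)$,

$$\|f_\theta-\hat f_{\rm ker}-F(\tilde a-\bar a)\|\le2.$$

Given $y$ and $v$, the vector $F(\tilde a-\bar a)$ is symmetric. With conditional probability at least $1/2$, adding it does not decrease the norm of $e=\hat f_{\rm ker}-f_0$. By Proposition 5,

$$n\,\mathrm{MSE}(\hat f)+1\gtrsim\mathbb E\min\{n,\|e\|^2\}.$$

The vector $e$ is Gaussian, so $\mathbb E\|e\|^4\le3(\mathbb E\|e\|^2)^2$. The Paley–Zygmund inequality proves the first claim.

**The linear lower bound.** We recall the classical argument. Put $\rho=n^{-1/(2\alpha'+d)}$. The Besov ball contains order $\rho^{-d}$ smooth bumps with disjoint supports, width $\rho$, and height of order $\rho^{\alpha-d/p}$. On the grid, each has squared norm of order $n\rho^{2\alpha'}=\rho^{-d}$.

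For a linear estimator, let $A_i$ be its diagonal coefficient along the $i$th normalized bump. Its squared error, averaged over the noise and over these targets, is at least

$$c\sum_i(1-A_i)^2+\sigma^2\sum_iA_i^2\gtrsim\rho^{-d}.$$

Apply this to $\hat f_{\rm ker}$. Since $\rho^{-d}\to\infty$, the term $1/n$ in the first claim is negligible, and the worst-case MSE is at least of order $\rho^{-d}/n=n^{-2\alpha'/(2\alpha'+d)}$. ∎
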